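# THE CAPACITY OF NON–ITERATIVE INDEXING BY AN ASSOCIATION MATRIX

Claude

*Autonomous unpublished manuscript*

This paper determines how many objects an association matrix can index without error when each object is presented only once. The matrix is $d\times d$, the $K$ stimuli and their address codes are independent Gaussian vectors, and $d\to\infty$. A training procedure sees the pairs in a fixed order and has no other access to the codes. It may be arbitrary otherwise, except that it makes $p$ passes and keeps $M$ bits, enough at least to hold the matrix. We find the critical value of the load $K\ln K/d^2$ in three situations. For any fixed $\gamma>0$, it is $(\ln 2)/4$ when $p=1$ and $M\le d^{3-\gamma}$, and $1/4$ when $p\ge2$ and $pM\le d^{3-\gamma}$. It is $1/2$, the value for unrestricted training, when $pM$ exceeds a suitable constant multiple of $d^3$. The first two values are attained by local self–programming rules.

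## 1. Introduction

An association matrix is among the simplest content addressable memories (Kohonen, 1988). A stimulus is multiplied by the matrix, and the result is decoded as the address of an object. Such matrices now also serve as models of factual recall in transformers (Cabannes *et al.*, 2024; Nichani *et al.*, 2025). They are the working memory of linear attention networks, where each association must be written as it arrives (Schlag *et al.*, 2021).

Zaremba and Porada (1992) proposed to replace iterative training by *self–programming*, in which each association is installed in one step by a local law. They obtained exact indexing, using a separate set of programmed connections for each object. Their approach raises a basic question. When the objects share a fixed number of programmed connections, how much capacity is lost by giving up iteration, and which non–iterative rule loses least?

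Partial answers are known. The Hebb rule stores on the order of $n/\ln n$ patterns in a network of $n$ threshold units (McEliece *et al.*, 1987), whereas optimal weights store $2n$ (Cover, 1965; Gardner, 1988). Storkey (1997) proposed a better incremental rule, and Hebbian rules with time–dependent gains were studied by Mézard *et al.* (1986). Liu *et al.* (2024) showed that single–pass rules in a certain family cannot attain the full capacity of a threshold neuron. For arbitrary one–pass algorithms, Dagan *et al.* (2019) proved quadratic memory bounds for linear separation and regression on specially constructed data. These results do not determine the capacity of the best non–iterative indexer.

For the indexing model considered here, Nichani *et al.* (2025) showed that the Hebb rule stores $d^2$ objects up to logarithmic factors. The critical load $1/2$ for unrestricted training has been put forward in recent preprints (Barnfield *et al.*, 2026; Giorlandino *et al.*, 2026; both cited from memory). No novelty is claimed for that value, and a short proof is included for comparison.

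Our main results are the exact capacities for one pass and for several passes, when passes times memory is at most $d^{3-\gamma}$. The bounds cover all procedures, local or not, that see the address codes only as they are presented. One presentation yields the fraction $(\ln2)/2\approx0.347$ of the full capacity. A second presentation raises this fraction to one half. Further presentations within this budget do not raise it.

Section 2 states the result and constructs the optimal procedures. Section 3 proves that they cannot be improved.

## 2. Self–Programming of an Indexer

Let the stimuli $x_1,\dots,x_K$ and the address codes $y_1,\dots,y_K$ be independent standard Gaussian vectors in $\mathbb R^d$. They form the rows of matrices $X$ and $Y$. The network has a programmed layer $W\in\mathbb R^{d\times d}$, followed by a fixed decoding layer. On input $x$, index neuron $j$ receives the *score* $y_j^TWx$.

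**Definition 1.** The matrix $W$ *indexes* the objects if
$$y_k^TWx_k>y_j^TWx_k\qquad\text{for all } j\ne k. \tag{1}$$

**Definition 2.** A *$(p,M)$–procedure* reads the list $(x_1,y_1),\dots,(x_K,y_K)$ in this order $p$ times. Its state consists of $M$ bits. Each new state is an arbitrary measurable function of the old state, the current pair, the time, and a random seed independent of the data. The output $W$ is a function of the last state and the seed.

Throughout, $d\to\infty$ and
$$\frac{K\ln K}{d^2}\to\alpha\in(0,\infty).$$
In particular $K=d^{2-o(1)}$. "With high probability" (w.h.p.) means with probability tending to 1. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\langle\cdot,\cdot\rangle$ for the Frobenius product, and $\|\cdot\|$ for the operator norm.

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Fix $\gamma>0$, let $M\ge C_0d^2\ln d$, and put*
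$$
\alpha^*=\begin{cases}
(\ln2)/4 & \text{if } p=1,\ M\le d^{3-\gamma},\\
1/4 & \text{if } p\ge2,\ pM\le d^{3-\gamma},\\
1/2 & \text{if } pM\ge C_0d^3 .
\end{cases}
$$
*If $\alpha<\alpha^*$, some $(p,M)$–procedure indexes the objects w.h.p. If $\alpha>\alpha^*$, the probability of indexing tends to zero, uniformly over all $(p,M)$–procedures.*

The rest of this section proves the first assertion, so we assume $\alpha<1/2$.

### 2.1. Crosstalk and Its Correction

Split each stimulus as $x=(x',x'')$, with $d''=\lfloor d/\ln d\rfloor$ reserved coordinates and $d'=d-d''$ main coordinates. All our procedures produce $W=(W',W'')$, where
$$W'=\frac1{dd'}\sum_{l=1}^K g_l\,y_lx_l'^T,\qquad W''=\frac{10}{dd''}\sum_{l\in F}y_lx_l''^T. \tag{2}$$
The gains $g_l\in(0,1]$ are deterministic, and $F$ is a small set of *flagged* objects.

W.h.p. the squared norms of all $y_k,x_k',x_k''$ are $1+o(1)$ times their dimensions, and the scalar products of distinct vectors of the same kind have modulus at most $\sqrt d\ln d$. We work on this event. The scores $s_{jk}=y_j^TW'x_k'$ then satisfy, uniformly,
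$$s_{jk}=g_k\delta_{jk}+n_{jk}+o(1),\qquad n_{jk}=\frac1{dd'}\sum_{l\notin\{j,k\}}g_l(y_j\cdot y_l)(x_l'\cdot x_k'). \tag{3}$$

**Proposition 1.** *Condition on the pairs $j$ and $k$, possibly equal, with $|x_k'|^2=(1+o(1))d$. Let $c_l$ be fixed vectors with $|c_l|^2=O(d)$ and $\sum g_l^2|c_l|^2\le(\omega+o(1))Kd$. Uniformly for $\omega\in[1/2,2]$ and $u\in(0,3]$,*
$$\Pr\Big(\frac1{dd'}\sum_{l\notin\{j,k\}}g_l(c_l\cdot y_l)(x_l'\cdot x_k')\ge u\Big)\le K^{-u^2/(2\alpha\omega)+o(1)}. \tag{4}$$

**Proof.** The summands are independent. Each is a product of two independent standard Gaussian variables, multiplied by $b_l=g_l|c_l||x_k'|/(dd')=O(1/d)$. We have $\sum b_l^2\le(\alpha\omega+o(1))/\ln K$, and the moment generating function of the sum is $\prod(1-\theta^2b_l^2)^{-1/2}$. Apply Markov's inequality with $\theta=u\ln K/(\alpha\omega)$. ■

In particular, w.h.p. $|n_{jk}|\le2$ for all $j,k$.

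**Proposition 2.** *Suppose that $F$ is determined by the $x_l'$ and $y_l$, and that w.h.p. $|F|\le K^{1-c}$ for a fixed $c\in(0,1/2)$. Then w.h.p., uniformly in $j,k$,*
$$y_j^TW''x_k''=10\cdot\mathbf 1\{j=k\in F\}+o(1).$$

**Proof.** The term $l=k$ in (2), if present, gives the stated value. Condition on all $x_l'$, all $y_l$, and $x_k''$. The other terms sum to a centred Gaussian variable of variance
$$O\Big(\frac{|F|\,d\ln^2d+d^2}{d^2d''}\Big)=O(d^{-c}).$$
A union bound over $j,k$ finishes the proof. ■

Thus every flagged object is indexed correctly. For the other objects, it suffices that $s_{kk}-s_{jk}$ exceed a positive constant for all $j\neq k$. Below, $\varepsilon>0$ is a sufficiently small constant depending on $\alpha$.

### 2.2. The Case of a Single Presentation

Start from $W=0$ and take
$$g_k=2^{-k/(2K)}. \tag{5}$$
When pair $k$ arrives, flag it if the current matrix gives $y_k^TW'x_k'<-\varepsilon$. Then add its terms to (2). Each connection is incremented by the product of two signals at its ends, as in law (16) of Zaremba and Porada (1992).

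By (4), an object is flagged with probability at most $K^{-\varepsilon^2}$, so Proposition 2 applies. If $k\notin F$ and $j\ne k$, then
$$s_{kk}-s_{jk}\ge g_k-\varepsilon-o(1)-\frac1{dd'}\sum_{l\notin\{j,k\}}g_l(c_l\cdot y_l)(x_l'\cdot x_k'),$$
where $c_l=y_j$ for $l<k$ and $c_l=y_j-y_k$ for $l>k$. By (5),
$$\frac1{Kd}\sum g_l^2|c_l|^2=\int_0^12^{-t}dt+\int_{k/K}^12^{-t}dt+o(1)=\frac{g_k^2}{\ln2}+o(1).$$
Apply (4) with $u=g_k-2\varepsilon\ge(1-3\varepsilon)g_k$. The probability that $s_{kk}-s_{jk}<\varepsilon/2$ and $k\notin F$ is at most
$$K^{-(1-3\varepsilon)^2(\ln2)/(2\alpha)+o(1)}.$$
This is $o(K^{-2})$ when $\alpha<(\ln2)/4$, so all objects are indexed w.h.p.

### 2.3. The Case of Repeated Presentations

Take $g_l=1$ and build $W'$ in the first pass.

Suppose that $\alpha<1/4$. In the second pass, flag $k$ if $s_{kk}<1-\varepsilon$, and build $W''$. By (4), Proposition 2 applies. Also by (4), w.h.p. $n_{jk}<1-2\varepsilon$ for all $j\ne k$, since $(1-2\varepsilon)^2/(2\alpha)>2$. Hence two passes suffice.

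Suppose only that $\alpha<1/2$. Now flag $k$ if $s_{kk}-s_{jk}<\varepsilon$ for some $j\ne k$. This requires $n_{kk}<-\varepsilon$ or $\max_{j\neq k}n_{jk}>1-3\varepsilon$. By (4) its probability is at most $K^{-c}$ for some $c>0$, so Proposition 2 applies again.

In all three procedures we may round stored numbers to multiples of $d^{-10}$. The scores change by $o(1)$, and $F$ remains a function of the $x_l'$ and $y_l$. The matrix and the flags then occupy $O(d^2\ln d)$ bits, while the whole list occupies $O(d^3)$ bits.

To find the flags in the third procedure, load the address codes in batches of $M/4$ bits. Compare each batch with all stimuli during the following pass, and build $W''$ in a last pass. This takes $O(1+d^3/M)$ passes. If $pM\ge C_0d^3$ with $C_0$ large, then either that many passes are available or the whole list fits in memory. The first assertion of Theorem 1 is proved.

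## 3. Limits of Arbitrary Procedures

We will show that the score of an object must exceed two kinds of crosstalk. One comes from competing addresses. The other comes from the part of the matrix that is still undetermined when the object is last seen.

Put $\eta=\min(\gamma/7,1/20)$ and
$$\Lambda=\sqrt{2\ln K},\qquad D=d^{3-6\eta},\qquad R=d^{2-\eta},\qquad \rho=\lceil d^{1-3\eta}\rceil,\qquad\kappa=d^{-\eta/4}.$$
We normalize $|W|=1$. An inequality said to hold w.h.p. with an error $o(1)$ holds w.h.p. for each fixed positive tolerance. All estimates are uniform over procedures, so the seed may be fixed.

We use Slepian's inequality, the Hanson–Wright inequality, and the usual bounds on singular values of Gaussian matrices (Vershynin, 2018). We also need two further results.

* **(T)** (Talagrand, 1996). A law with relative entropy $H$ with respect to the standard Gaussian law can be coupled with it so that the mean squared distance is at most $2H$.
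* **(PV)** (Paouris and Valettas, 2018). Let $\xi$ be standard Gaussian and let $\Psi$ be convex, with $\Psi(\xi)$ of finite positive variance. Then $\Pr\big(\Psi\le E\Psi-s\sqrt{\operatorname{Var}\Psi}\big)\le e^{-cs^2}$ for $s>1$, where $c>0$ is absolute.

### 3.1. The Total Score

Let $S=\sum_ky_kx_k^T$, so that $\langle W,S\rangle$ is the sum of the correct scores. Let $\nu=\nu(W)$ be the Frobenius distance from $W$ to the matrices of rank at most $\rho$.

**Proposition 3.** *W.h.p., every unit matrix $W$ that indexes the objects has nonnegative correct scores and satisfies*
$$\frac{K\Lambda}4\le\langle W,S\rangle\le K\Lambda\Big(\frac{\nu}{\sqrt{2\alpha}}+o(1)\Big). \tag{6}$$
*In particular, $\nu$ is bounded away from zero.*

**Proof.** Given $X$, the rows of $S$ are independent Gaussian vectors with covariance $X^TX$, and w.h.p. $\|X^TX/K-I\|=o(1)$. Hence $|S|=(1+o(1))d\sqrt K$ and $\|S\|=O(\sqrt{Kd})$. Splitting off the $\rho$ largest singular values of $W$ gives $\langle W,S\rangle\le\nu|S|+\sqrt\rho\,\|S\|$. This is the upper bound.

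W.h.p., for all $z\in\mathbb R^d$,
$$\max_jy_j\cdot z\ge\frac\Lambda2|z|,\qquad \frac1K\sum_k|x_k\cdot z|\ge\frac{|z|}2. \tag{7}$$
Indeed, for a fixed unit $z$, the bounds $\Lambda/2+1$ and $0.6$ fail with probabilities at most $\exp(-K^{3/4-o(1)})$ and $e^{-cK}$. A $1/d$–net of the sphere needs only $(3d)^d$ points.

For a standard Gaussian $u$ we have $|Wx|=\sqrt{\pi/2}\,E|u^TWx|$ and $E|W^Tu|\ge\sqrt{2/\pi}$. Thus (7) gives $\sum_k|Wx_k|\ge K/2$. By (1) and (7), the correct score of object $k$ is at least $\Lambda|Wx_k|/2$. ■

**Proposition 4.** *If $\alpha>1/2$, then w.h.p. no matrix indexes the objects.*

**Proof.** By (6), it suffices to prove that w.h.p., for all unit $W$,
$$\sum_k\max_jy_j^TWx_k\ge K\Lambda(\nu-o(1)).$$
We may restrict $W$ to a $d^{-2}$–net, of size $\exp(O(d^2\ln d))$. Every term is nonnegative by (7), so we may assume $\nu\ge\varepsilon$ for a small fixed $\varepsilon$.

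Fix such a $W$. Let $P$ project onto its first $\rho$ right singular vectors, and put $A=W(I-P)$. Then $|A|=\nu$ and $\|A\|\le\rho^{-1/2}$.

Scan the vectors $A^Ty_j$ in order. Keep a vector if its squared norm is within $d^{-1/4}$ of $\nu^2$ and its scalar products with those already kept are at most $d^{-1/4}$. Each conditional probability of rejection is at most $\exp(-d^{1/4})$. So at least $K/2$ vectors are kept, except with probability $2^K\exp(-Kd^{1/4}/2)$.

Condition on $Y$ and $XP$. We may assume $\|Y\|,\|XP\|\le2\sqrt K$, since w.h.p. this holds for all $P$ at once. Then $\sum_{j,k}(y_j^TWPx_k)^2\le16K^2$. So for all but $o(K)$ indices $k$, at least $K/4$ kept indices $j$ have $y_j^TWPx_k\ge-\sqrt\Lambda$.

For such a $k$, Slepian's inequality shows that the largest $y_j^TAx_k$ among these $j$ is at least $(1-\varepsilon)\nu\Lambda$, except with probability $\exp(-d^c)$, where $c=c(\varepsilon)>0$. These events are conditionally independent over $k$. More than $\varepsilon K$ exceptions therefore have probability at most $2^K\exp(-\varepsilon Kd^c)$. Both failure probabilities can be summed over the net. ■

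### 3.2. The Undetermined Part of the Matrix

Given an intermediate state of the procedure, the final matrix is random. We divide its law into clusters whose fluctuations are small in every fixed direction. Similar removals of dense pieces are used by Andoni and Razenshteyn (2015) and Göös *et al.* (2017).

**Proposition 5.** *The support of a finitely supported law on unit matrices can be divided into at most $e^{2R}$ clusters and a remainder of mass at most $e^{-d}$. Each cluster has a centre $C$ with $|C|\le1$ and a radius $r=\sqrt{1-|C|^2}$. Conditionally on the cluster, $\Delta=W-C$ satisfies $|\Delta|\le r$ and*
$$\Pr(\langle\Delta,H\rangle\ge s)\le e^{-Rs^2},\qquad \Pr(|\Delta|^2\le r^2-s^2)\le e^{-Rs^2} \tag{8}$$
*for every unit matrix $H$ and every $s>0$.*

**Proof.** For $|C|\le1$, let $\operatorname{cap}(C)$ consist of the unit $W$ with $\langle W,C\rangle\ge|C|^2$, or equivalently $|W-C|^2\le1-|C|^2$.

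The unit matrices in any ball of radius $r'<1$ lie in a cap with $|C|^2=1-r'^2$. Indeed, $|W-C'|\le r'$ implies
$$2\langle W,C'\rangle\ge1-r'^2+|C'|^2\ge2|C'|\sqrt{1-r'^2}.$$

Let $\mu$ be the part of the law not yet assigned to clusters. Choose $C$ maximizing $\mu(\operatorname{cap}(C))e^{R|C|^2}$; the maximum exists by upper semicontinuity. Remove this cap as the next cluster. Comparison with $C=0$ shows that at least a fraction $e^{-R}$ of the remaining mass is removed. So $\lceil de^R\rceil\le e^{2R}$ steps suffice.

Each event in (8) is empty or lies in a ball of squared radius $r^2-s^2$, centred at $C+sH$ or at $C$. It therefore lies in a cap whose centre has squared norm $|C|^2+s^2$. Maximality gives (8). ■

It follows from (8) that, for every $H$,
$$E\langle\Delta,H\rangle^2\le2|H|^2/R. \tag{9}$$
Using two $1/4$–nets of the sphere of $\mathbb R^d$, we also obtain, w.h.p.,
$$\|\Delta\|\le6\sqrt{d/R}=O(d^{-\eta})\rho^{-1/2},\qquad |\Delta|^2\ge r^2-1/d. \tag{10}$$

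Let $P$ project onto the first $\rho$ right singular vectors of $C$, and put $\nu_C^2=1-|CP|^2$. The Euclidean norm of the $\rho$ largest singular values is a matrix norm, and by (10) its value at $\Delta$ is $O(d^{-\eta})$. Hence, w.h.p.,
$$r^2\le\nu_C^2=\nu(W)^2+o(1). \tag{11}$$

### 3.3. Crosstalk That Memory Cannot Remove

The next proposition is the main step. About $K^2$ Gaussian scores of variance $v$ should reach the level $\Lambda\sqrt{2v}$. We show that this remains true when the stimuli are conditioned on a memory state.

**Proposition 6.** *Fix $\varepsilon\in(0,\eta/4)$. Let $1\le K/L=O(1)$, $v\in[\varepsilon,2]$ and $t=\Lambda\sqrt{(2-\varepsilon)v}$. Let $\xi=(\xi_1,\dots,\xi_L)$ be vectors with joint density at most $e^{2D}$ relative to the standard Gaussian law. Let $Z=(Z_1,\dots,Z_L)$ be random finite families of vectors, independent of $\xi$, such that:*

*a) a nonempty $Z_k$ has between $L/2$ and $L$ members, with $\big||z|^2-v\big|\le\kappa$ and with $z\cdot z'\le v/2+\kappa$ for distinct members;*

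*b) uniformly over $k$ and fixed vectors $e$ with $|e|\le2$,*
$$E\sum_{z\in Z_k}(z\cdot e)^2=O(L/\rho),\qquad\Pr\big(\exists z\in Z_k:\ |z\cdot e|>\kappa\big)\le K^{-20}.$$

*Let $J\subset\{1,\dots,L\}$ be determined by $\xi$. Then the following event has probability $o(1)$:*
$$|J|\ge\varepsilon L,\qquad\#\{k:Z_k=\emptyset\}\le\frac{\varepsilon L}4,\qquad z\cdot\xi_k\le t-20\ \text{ for all }k\in J,\ z\in Z_k. \tag{12}$$

**Proof.** *Step 1: a convex detector of large scores.* For one family $Z_k$, put $\beta=\ln K$ and
$$f(u)=\frac1\beta\ln\Big(1+\sum_{z\in Z_k}e^{\beta(z\cdot u-t)}\Big).$$
This function is convex. It exceeds $\max_z(z\cdot u-t)_+$ by an amount between 0 and 2, and it is at most $K^{-19}$ if all $z\cdot u\le t-20$. Its derivatives satisfy
$$\nabla f=\sum\pi_zz,\qquad0\preceq\nabla^2f\preceq\beta\sum\pi_zzz^T,$$
where $0\le\pi_z\le1$ and $\pi_z\le\mathbf 1\{z\cdot u>t-20\}+K^{-20}$.

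Write $E_u$, $\operatorname{Var}_u$ and $\operatorname{Cov}_u$ for moments over a standard Gaussian $u$. Then $E_u\pi_z\le K^{-2+\varepsilon+o(1)}$.

If the family is nonempty, the variables $z\cdot u/|z|$ have correlations at most $\theta=1/2+o(1)$. By Slepian's inequality their maximum stochastically dominates $\sqrt\theta\,G_0+\sqrt{1-\theta}\max_zG_z$, with independent standard Gaussian $G$'s. Here $\max_zG_z\ge(1-o(1))\Lambda$ w.h.p. To reach the level corresponding to $t+1$, it then suffices that $G_0\ge(\sqrt{4-2\varepsilon}-1+o(1))\Lambda$. Since $(\sqrt{4-2\varepsilon}-1)^2\le1-3\varepsilon/4$, we obtain the first of the bounds
$$E_uf\ge K^{-1+\varepsilon/2},\qquad E_uf^2\le12\Lambda\,E_uf. \tag{13}$$
The second holds because the event $\max z\cdot u>10\Lambda$ contributes at most $K^{-10}$ to $E_uf^2$.

*Step 2: covariance of two detectors.* Put $\delta=1/\ln d$. Let $\lambda$ be any probability law bounded by $\delta^{-1}$ times the law of $Z$. Let $f,f'$ be the detectors of the $k$th families in two independent samples from $\lambda$.

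Let $u_s$ be a standard Gaussian vector having correlation $s$ with $u$. Differentiating $E f(u)f'(u_s)$ twice in $s$ gives
$$\operatorname{Cov}_u(f,f')\le E_u\nabla f\cdot E_u\nabla f'+\frac{\beta^2}2\sup_{0\le s\le1}\sum_{z,z'}(z\cdot z')^2E\big[\pi_z(u)\pi_{z'}(u_s)\big].$$

The average of the first term is $|w|^2$, where $w=\int E_u\nabla f\,d\lambda$. For a unit vector $e$, condition b) and the Cauchy–Schwarz inequality give $|w\cdot e|\le K^{-2+\varepsilon+o(1)}L\rho^{-1/2}$.

In the second term, suppose that all $|z\cdot z'|\le\kappa$. The Gaussian tail of $z\cdot u+z'\cdot u_s$ then bounds each expectation by $K^{-4+2\varepsilon+o(1)}$. By b), the average of $\sum(z\cdot z')^2$ is $O(L^2/(\delta\rho))$. The remaining pairs of families have probability at most $LK^{-20}/\delta$ and contribute at most $K^{-15}$. Altogether,
$$\iint\operatorname{Cov}_u(f,f')\,d\lambda\,d\lambda\le K^{-2+2\varepsilon+o(1)}/\rho. \tag{14}$$

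*Step 3: many detectors.* Put $N=d^{1-4\eta}$ and $q=\lceil NK^{1-\varepsilon/4}\rceil$. Given $q$ values of $Z$, let $\Psi_k$ be the sum of the detectors of their $k$th families. Call the $q$–tuple *good for $k$* if
$$E_u\Psi_k\ge q/K,\qquad\operatorname{Var}_u\Psi_k\le(E_u\Psi_k)^2/N.$$
This property depends on the tuple alone.

Suppose that $\lambda(Z_k\ne\emptyset)\ge1/2$, and draw the tuple from $\lambda^q$. Put $m=\int E_uf\,d\lambda$, so $m\ge K^{-1+\varepsilon/2}/2$. The random number $E_u\Psi_k$ has mean $qm$ and variance at most $12\Lambda qm=o((qm)^2)$. By (13) and (14), the mean of $\operatorname{Var}_u\Psi_k/(qm)^2$ is at most
$$\frac{12\Lambda}{qm}+\frac{K^{\varepsilon+o(1)}}\rho=o(1/N).$$
Thus the tuple is good for $k$ with probability $1-o(1)$.

*Step 4: conclusion.* Suppose that (12) has probability greater than $2\delta$. Then, with probability at least $\delta$, the value of $\xi$ gives (12) a conditional probability of at least $\delta$. For such a $\xi$, let $\lambda$ be the law of $Z$ conditioned on (12). At least $\varepsilon L/2$ indices $k\in J$ have $\lambda(Z_k\ne\emptyset)\ge1/2$.

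Draw $q$ unconditioned copies of $Z$, independent of each other and of $\xi$. By Step 3, with probability at least $\delta^{q+1}/2$, all copies satisfy (12) and the tuple is good for at least $\varepsilon L/4$ indices in $J$. For each of these indices,
$$\Psi_k(\xi_k)\le qK^{-19}\le\tfrac12E_u\Psi_k. \tag{15}$$

Now fix the tuple instead. If it is good for $k$, then (PV) bounds the Gaussian probability of (15) by $e^{-cN/4}$. Under the Gaussian law the $\xi_k$ are independent. The density bound therefore gives
$$\delta^{q+1}/2\le e^{2D}\,2^L\exp(-c\varepsilon NL/16).$$
But $D$, $L$ and $q\ln(1/\delta)$ are all $o(NL)$, a contradiction. ■

### 3.4. The Score Required by a Block

Consider a deterministic procedure with $pM\le d^{3-\gamma}$. Divide the list into a fixed number $B\ge2$ of consecutive blocks of length $L$. Fewer than $B$ pairs are left over; we absorb them in the seed and assume $K=BL$. Let $X_i,Y_i$ be the data of block $i$, and put $S_i=Y_i^TX_i$.

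Let $\tau$ list the states at the ends of all blocks in all passes. It takes at most $e^D$ values and determines $W$. If $p=1$, let $\sigma_i$ list the states at the ends of the first $i$ blocks, $0\le i\le B$. If $p\ge2$, put $\sigma_i=\tau$.

A value of $\sigma_i$ imposes separate conditions on the separate blocks. Hence, given $\sigma_i$, block $i$ is independent of the other blocks and of $\tau$. Its law is the Gaussian law restricted to a set of measure at least $\Pr(\sigma_i)$.

Apply Proposition 5 to the law of $W$ given $\sigma_i$. W.h.p. $W$ lies in a cluster; denote its centre and radius by $C_i$ and $r_i$.

**Proposition 7.** *W.h.p., if $W$ indexes the objects, then for $i=1,\dots,B$,*
$$\langle W,S_i\rangle\ge L\Lambda\Big(\sqrt{2(\nu^2+r_i^2)}-o(1)\Big). \tag{16}$$

**Proof.** Fix $i$ and another block $i'$. Below, $k$ runs over block $i$ and $j$ over block $i'$. Write $\sigma,C,r$ for $\sigma_i,C_i,r_i$. Let $\Delta,P,\nu_C$ be as in 3.2, and put
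$$Q=I-P,\qquad v=\nu_C^2+r^2.$$
Fix $\varepsilon\in(0,\eta/4)$. The correct scores are nonnegative, so when $v<\varepsilon$, (16) holds with error $\sqrt{2\varepsilon}+o(1)$. We therefore consider only clusters with $v\ge\varepsilon$.

*The address codes.* Apply (T) to $Y_i$ given $\sigma$, and separately to $Y_{i'}$ given $\tau$, using independent auxiliary randomness. This writes each code in the two blocks as $y_l=u_l+h_l$. The $u_l$ are independent standard Gaussian vectors, independent of $\tau$, and $E\sum|h_l|^2\le4D$.

Call $l$ *regular* if $|h_l|\le d^{1/2-2\eta}$. The expected number of irregular indices is at most $4d^{2-2\eta}=o(L)$.

*The stimuli.* Put $\xi_k=Qx_k$, regarded as a vector in the range of $Q$. Let $\zeta$ consist of $\sigma$, the cluster, $Y_i$, the $u_k$, and $X_iP$. Given $\zeta$, the $\xi_k$ are independent of $(\tau,Y_{i'},(u_j))$, and this triple has the same law as given $\sigma$ and the cluster.

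The conditional law of the $\xi_k$ is the Gaussian law restricted to a section of a set of measure at least $\Pr(\sigma)$. Given $\sigma$ and the cluster, this section has measure below $e^{-2D}$ with probability at most $e^{-2D}/\Pr(\sigma)$. Averaging over $\sigma$, the density hypothesis of Proposition 6 holds except with probability $e^{-D}$.

*The families.* Inequality (1) can be written as
$$y_k^TCx_k>z_{kj}\cdot\xi_k+b_{kj}, \tag{17}$$
where
$$z_{kj}=Q(W^Ty_j-\Delta^Ty_k),\qquad b_{kj}=(y_j^TW-y_k^T\Delta)Px_k.$$
Let $Z_k$ consist of the $z_{kj}$ with $j$ regular and $b_{kj}\ge-\sqrt\Lambda$. Replace it by the empty family unless condition a), the bounds (10), $|y_k|\le2\sqrt d$ and $\|Y_{i'}\|\le2\sqrt L$ all hold. Given $\zeta$, these families are independent of the $\xi_k$.

*Verification of b).* Under (10) we have $\|WQ\|\le\|CQ\|+\|\Delta\|\le2\rho^{-1/2}$. For a nonempty family,
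$$\sum_{z\in Z_k}(z\cdot e)^2\le2\|Y_{i'}\|^2\|WQ\|^2|e|^2+2L(y_k^T\Delta Qe)^2.$$
By (9), the expectation of the left side is $O(L/\rho+Ld/R)=O(L/\rho)$. Next,
$$z_{kj}\cdot e=u_j^TWQe+h_j^TWQe-y_k^T\Delta Qe.$$
Given $\tau$ satisfying (10), the first term is Gaussian with variance $O(1/\rho)$. The second is $O(d^{-\eta/2})$ for regular $j$. By (8), the third exceeds $\kappa/3$ in modulus with probability at most $2\exp(-cR\kappa^2/d)$. A union bound over $j$ gives b).

*Almost all families are nonempty.* W.h.p. (10) and the norm bounds on the data hold. Then $|\Delta P|=O(d^{-\eta})$, so
$$|WQ|^2=\nu_C^2+O(d^{-\eta}),\qquad|\Delta Q|^2=r^2+O(d^{-\eta}).$$
For regular $k,j$, the vector $z_{kj}$ is within $O(d^{-\eta/2})$ of $QW^Tu_j-Q\Delta^Tu_k$. Both matrices here have operator norm $O(\rho^{-1/2})$ and are independent of the $u_l$. By the Hanson–Wright inequality, w.h.p., for all regular $k$ and regular $j\ne j'$,
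$$|z_{kj}|^2=v+O(d^{-\eta/2}),\qquad z_{kj}\cdot z_{kj'}=r^2+O(d^{-\eta/2}).$$
Since $r^2\le v/2$, these are the inequalities in a).

It remains to count the members. We have $\sum_{j,k}(y_j^TWPx_k)^2\le\|Y_{i'}\|^2\|X_i\|^2=O(L^2)$. Given $\zeta$, (9) bounds the expectation of $\sum_k(y_k^T\Delta Px_k)^2$ by $O(d\rho L/R)=o(L)$. So w.h.p. only $O(L^2/\Lambda)$ pairs have $b_{kj}<-\sqrt\Lambda$. Thus all but $o(L)$ of the families have at least $L/2$ members and are retained.

*Conclusion.* With $t$ as in Proposition 6, let
$$J=\{k:\ y_k^TCx_k\le t-20-\sqrt\Lambda\}.$$
Given $\zeta$, this set is determined by the $\xi_k$. If $W$ indexes the objects, (17) gives the last condition in (12). By Proposition 6, w.h.p. indexing implies $|J|<\varepsilon L$.

Put $S'=\sum_{k\notin J}y_kx_k^T$. Given $\sigma$ and the cluster, $S'$ is independent of $\Delta$, and w.h.p. $|S'|\le\|Y_i\||X_i|=O(L\sqrt d)$. Hence $\langle\Delta,S'\rangle=o(L)$ w.h.p. by (9). The correct scores in $J$ are nonnegative, so
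$$\langle W,S_i\rangle\ge\langle C,S'\rangle+\langle\Delta,S'\rangle\ge(1-\varepsilon)Lt-o(L\Lambda).$$
Since $\varepsilon$ is arbitrary, (11) gives (16). ■

### 3.5. Completion of the Proof of Theorem 1

The third case is Proposition 4. In the other two cases we work on the high probability events above and suppose that $W$ indexes the objects. By Proposition 3, $\nu$ is bounded away from zero.

*Several passes.* Take $B=2$ and add the inequalities (16). Together with (6), they give
$$\sqrt2\,\nu\le\frac\nu{\sqrt{2\alpha}}+o(1).$$
This is impossible for $\alpha>1/4$.

*One pass.* Let $0\le h<i\le B$. The list of possible centres $C_h$ is determined by $\sigma_h$, so it is independent of block $i$. For a fixed $C$ with $|C|\le1$ and singular values $s_l$,
$$E\exp(y^TCx/2)=\prod_l(1-s_l^2/4)^{-1/2}\le e^{1/4}.$$
Therefore $\Pr(\langle C,S_i\rangle>L)\le e^{-L/4}$. There are at most $e^{2R}$ centres and $R=o(L)$, so w.h.p. $\langle C_h,S_i\rangle\le L$. Consequently (16) also holds with $W-C_h$ in place of $W$ on its left side.

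As in Proposition 3, the Gram matrix of the $B$ matrices $S_i/(d\sqrt L)$ tends to the identity in probability. Also $L\Lambda^2/d^2\to2\alpha/B$. Bessel's inequality gives
$$r_h^2\ge|W-C_h|^2\ge\frac{4\alpha}B\sum_{i>h}(\nu^2+r_i^2)-o(1).$$
By downward induction on $h$,
$$\nu^2+r_h^2\ge\nu^2\Big(1+\frac{4\alpha}B\Big)^{B-h}-o(1).$$
At $h=0$, (11) bounds the left side by $2\nu^2+o(1)$. Hence
$$\Big(1+\frac{4\alpha}B\Big)^B\le2+o(1).$$
If $\alpha>(\ln2)/4$, this fails for a sufficiently large fixed $B$. ■

### 3.6. Example

The correlation memory, the delta rule and recursive least squares each maintain a bounded number of $d\times d$ matrices. If their entries have $O(d^{1-\gamma})$ bits, Theorem 1 applies to all of them, with any gains, gates or forgetting factors computed from the state and the current pair. In one pass, none has a larger critical load than the rule of 2.2. With $O(d^2\ln d)$ bits of memory, any fixed load above $1/4$ requires at least $d^{1-o(1)}$ passes. Every load below $1/2$ is reached in $O(d/\ln d)$ passes.

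## 4. Conclusions

We have determined the cost of non–iterative indexing for Gaussian associations in a square matrix. When passes times memory is at most $d^{3-\gamma}$, the capacity is asymptotically $d^2/(4\log_2K)$ with one presentation and $d^2/(4\ln K)$ with two or more. The unrestricted capacity $d^2/(2\ln K)$ is reached when this product is a sufficiently large multiple of $d^3$. In the first two situations a local law is optimal, so locality itself costs nothing to leading order. The best one–pass rule is Hebbian, with a gain falling geometrically from $1$ to $1/\sqrt2$ and a correction for a vanishing fraction of the objects.

The results are asymptotic and assume a fixed order of presentation. We have not treated binary or correlated stimuli. The one–pass capacity also remains open when the procedure may consult all the address codes free of charge.
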